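# Optimal complexity of deterministic splitting algorithms in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the adaptive choice of scaling matrices, inertia and relaxation can speed up a deterministic splitting algorithm in the worst case. The algorithm accesses two convex functions on $\mathbb{R}^m$ by solving exact convex subproblems, each involving only one of them. Let $m\ge 7000$, and let a minimizer lie in the unit ball. For 1-Lipschitz functions, the number of subproblems necessary and sufficient to reach an objective accuracy $\varepsilon\le1$ is $\Theta(m\ln(1+1/(m\varepsilon)))$. This order is attained by a Jacobi splitting with fixed scaling and an extrapolation based on Gaussian barycenters, whose arithmetic cost is not counted. For 1-strongly convex functions with $\kappa$-Lipschitz gradients, $\kappa\ge15000$ and $\varepsilon\le1/\kappa$, the number is $\Theta(\min\{m,\sqrt\kappa\}\ln(1/\varepsilon))$. In both cases, solving $N$ subproblems per function and per iteration saves at most a factor $O(1+\ln N)$ in iterations, provided $m\ge7000(1+\ln N)$.

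**Keywords** Operator splitting methods, Variable metrics, Oracle complexity.

## 1 Introduction

We study how fast a splitting algorithm can solve the convex model

$$\text{Minimize } F(x):=f(x)+g(x)+h(x),\qquad x\in\mathbb{R}^m, \tag{1}$$

where $f,g:\mathbb{R}^m\to\mathbb{R}$ are convex and must be handled separately, and $h$ is convex and smooth. This is the composite model of Oré, Mahey and Ocaña [16] with the $m$ coupling constraints $x-z=0$.

*ADMM*, the Davis–Yin scheme [5] and the *Multi-scaling Inertial-Relaxed primal-dual algorithms (MIRPD)* of [16] are all built on the following step.

▶ **Multi-scaling splitting step.**

$$\begin{cases} x^{k+1}=(\partial f+M_1^k)^{-1}(v_1^k)\\ z^{k+1}=(\partial g+M_2^k)^{-1}(v_2^k)\end{cases}$$

The matrices $M_1^k,M_2^k$ are symmetric positive definite. The vectors $v_1^k,v_2^k$ combine earlier iterates and gradients of $h$, with inertial and relaxation weights. In a Gauss–Seidel version $v_2^k$ depends on $x^{k+1}$, while in a Jacobi version the two lines are computed in parallel.

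The experiments in [16] show that the iteration count depends strongly on the parameters, and that paper leaves adaptive tuning and parallel speedups for further study. Rules for selecting or updating the scaling can be found in [6, 7, 21]. We ask here what the best possible rule can achieve.

With a fixed scaling, the standard guarantees are $O(1/\varepsilon)$ iterations in the ergodic sense [8], and $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations when the condition number is $\kappa$ [6]. Woodworth and Srebro [20] proved lower bounds of these orders for Euclidean proximal steps. Related bounds are known for fixed point iterations [17] and, under span assumptions, for communication rounds [1] and *ADMM*-type methods [4]. In all these results the dimension grows with the number of iterations. They leave room for an algorithm which learns a good scaling in about $m$ iterations and converges very quickly afterwards.

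In fixed dimension, Nemirovski and Yudin [15] showed that order $m\ln(1/\varepsilon)$ subgradients are needed at high accuracy (see [13] for parallel queries). Their argument requires a local oracle, whereas one long proximal step minimizes a function to any accuracy. Scaled proximal steps can indeed be much stronger than subgradients. When one term is the indicator of a known set with a $\nu$-self-concordant barrier, path following needs only $O(\sqrt\nu\ln(1/\varepsilon))$ such steps on the other term after initialization [19].

We show that this advantage disappears when both functions are unknown. For deterministic algorithms, $m\ge7000$ and a minimizer in the unit ball, the optimal number of iterations is

$$\Theta\Big(m\ln\Big(1+\frac1{m\varepsilon}\Big)\Big)\qquad\text{and}\qquad\Theta\Big(\min\{m,\sqrt\kappa\}\ln\frac1\varepsilon\Big). \tag{2}$$

The first formula concerns 1-Lipschitz $f$, $g$, $\nabla h$ and any $\varepsilon\le1$. The second concerns $h=0$ and 1-strongly convex $f,g$ with $\kappa$-Lipschitz gradients, for $\kappa\ge15000$ and $\varepsilon\le1/\kappa$. The lower bounds allow general convex subproblems and unlimited memory. In particular they cover gradient methods, for which the second one removes the factor $1/\ln\min\{m,\sqrt\kappa\}$ from the fixed-dimension bound of [15, Chapter 7].

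Our lower bounds use a resisting oracle [15] and a chain whose links alternate between two functions, as in [1, 20]. The new ingredient is a chain of unlimited length in a fixed space, which stays consistent with exact solutions of nonlocal subproblems. We steer it with a potential borrowed from discrepancy theory [10, 12]. The upper bound combines known tools: the center of gravity method (see [3]), cuts given by fixed point residuals [9], accuracy certificates [14], and Gaussian estimates for intersections of slabs [2, 18]. See also [22] for recent work on oracle complexity across dimensions.

Section 2 defines the algorithms and the problem classes. Section 3 presents the chain, which Section 4 turns into the lower bounds. Section 5 gives a matching Jacobi algorithm, and Section 6 collects the complexity bounds, including those on parallel speedups. The chain is constructed in the appendix.

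## 2 Defining a general class of splitting algorithms

### 2.1 Subproblems and sweeps

▶ **Definition 1.** *A subproblem on $f$ is the minimization of $f+\varphi$, where $\varphi:\mathbb{R}^m\to\mathbb{R}\cup\{+\infty\}$ is proper, lsc and convex, with $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. An answer is a triple $(x,u,f(x))$ such that*

$$u\in\partial f(x),\qquad -u\in\partial\varphi(x).$$

*Subproblems on $g$ are defined in the same way.*

An answer exists because $f$ is finite and convex. It is unique when $\varphi$ is differentiable and strictly convex. The choice $\varphi(x)=\frac12\langle Mx,x\rangle-\langle v,x\rangle$ gives $(\partial f+M)^{-1}(v)$, and the indicator of a point gives a value and a subgradient. The function $\varphi$ may also contain a Bregman term or a cutting plane model of $g$.

▶ **$(k,N)$-algorithm.**

**For** $j=1,\dots,k$ **do** (one *sweep*)

- Pose at most $N$ subproblems on $f$, one after another.
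- Pose at most $N$ subproblems on $g$, one after another.

**end for**

Return a point $\hat x\in\mathbb{R}^m$.

Here $k,N\ge1$. Every decision, including the output, is an arbitrary deterministic function of $h$ and of all previous answers.

The case $N=1$ covers every version of *MIRPD* applied to (1), with matrices and parameters updated by any such rule. One extra sweep is needed if the iteration starts with $g$. Larger values of $N$ cover parallel processors and inner loops. Throughout the paper,

$$\Lambda:=1+\ln N .$$

### 2.2 Two classes of problems

In both classes, $F$ is assumed to have a minimizer in the Euclidean unit ball.

- The class $\mathcal L$: $f$ and $g$ are convex and 1-Lipschitz, and $h$ is convex with 1-Lipschitz gradient.
- The class $\mathcal S_\kappa$: $f$ and $g$ are 1-strongly convex with $\kappa$-Lipschitz gradients, and $h=0$.

The *error* of an algorithm on a class is the supremum of $F(\hat x)-\min F$ over all problems in the class and all valid answers. To state the bounds on $\mathcal L$ we use

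$$\Psi_\alpha(k):=\frac{\alpha}{e^{\alpha k}-1},$$

which is of order $1/k$ for $k\le1/\alpha$ and of order $\alpha e^{-\alpha k}$ afterwards.

## 3 A walk with alternating signs

Let $J$ be a diagonal $m\times m$ matrix with $\lfloor m/2\rfloor$ diagonal entries equal to $1$ and the others equal to $-1$. We need a sequence of points on which $\langle Jp,p\rangle$ changes sign at every stage, although the sequence moves little in directions chosen by an opponent.

Fix $r_0>0$ and put $r_t:=r_0e^{-\delta t}$, where $\delta$ satisfies

**H1.** $\quad 1400\,\Lambda/m\le\delta\le1/5$.

▶ **Walking game.** At each stage $t=1,\dots,T$, the walker announces a point $p_t\in\mathbb{R}^m$. The opponent then names at most $5N$ vectors of norm at most one.

▶ **Proposition 2.** *Under H1, for every $T$, the walker has a strategy such that, for all $1\le t\le s\le T$,*

$$\langle Jp_t,p_t\rangle=4(-1)^tr_t^2,\qquad \|p_t\|^2=8\sum_{j=0}^{t-1}r_j^2+4r_t^2, \tag{3}$$

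$$\langle n,p_s-p_t\rangle<r_t\quad\text{for every vector $n$ named at stage $t$}, \tag{4}$$

$$|\langle Sp_t,p_s-p_t\rangle|\le r_t^2\quad\text{for }S\in\{I,J\}. \tag{5}$$

If $m$ were much larger than $NT$, each step could be taken orthogonal to everything seen before. Proposition 2 says that a contraction by $e^{-\delta}$ per stage lets the walker reuse the same space indefinitely. We prove it in the appendix.

Since $1-e^{-2\delta}\ge2\delta(1-\delta)\ge8\delta/5$, H1 also gives

$$8\sum_{j\ge t}r_j^2\le\frac{5r_t^2}{\delta}. \tag{6}$$

## 4 Lower bounds for splitting algorithms

### 4.1 A resisting pair of convex sets

For a convex function $\theta:\mathbb{R}^m\times\mathbb{R}^m\to\mathbb{R}$ and a nonempty compact convex set $K$, define the finite convex function

$$\theta[K](x):=\min_{a\in K}\theta(x,a).$$

An answer for $\theta[K]$ commits us only to one point of $K$ and one halfspace containing $K$. We count $\mathbb{R}^m$ itself as a halfspace.

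▶ **Lemma 3.** *Let $u\in\partial\theta[K](x)$, and let $a\in K$ satisfy $\theta[K](x)=\theta(x,a)$. There is a closed halfspace $H\supset K$ such that, for every compact convex set $K'$ with $a\in K'\subset H$,*

$$\theta[K'](x)=\theta(x,a)\qquad\text{and}\qquad u\in\partial\theta[K'](x).$$

**Proof.** The pair $(x,a)$ minimizes $\theta(y,b)-\langle u,y\rangle$ over $\mathbb{R}^m\times K$. Hence there is a vector $c$ with $(u,-c)\in\partial\theta(x,a)$ and $K\subset H:=\{b:\langle c,b-a\rangle\le0\}$. For all $y$ and all $b\in H$,

$$\theta(y,b)\ge\theta(x,a)+\langle u,y-x\rangle .$$

Minimize over $b\in K'$, and note that equality holds at $(y,b)=(x,a)$. ◀

We now build two sets with a common point, such that the points used to answer the algorithm remain strictly separated.

▶ **Proposition 4.** *Assume H1. Let $\theta_-,\theta_+$ be finite convex functions on $\mathbb{R}^m\times\mathbb{R}^m$, and put $T=2k+2$. For every $(k,N)$-algorithm, there are polytopes $K_-,K_+$, a point $p\in K_-\cap K_+$, points $a_\pm\in K_\pm$, and a run with valid answers on*

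$$f=\theta_-[K_-],\qquad g=\theta_+[K_+],\qquad h=0,$$

*whose output $\hat x$ satisfies*

$$F(\hat x)=\theta_-(\hat x,a_-)+\theta_+(\hat x,a_+),\qquad\text{with}\qquad \|p\|^2\le8\sum_{t=0}^Tr_t^2 . \tag{7}$$

*Moreover, for every $\eta\in[0,\delta/6]$, the affine functions $\lambda_\pm(b):=\pm\langle Jp,b\rangle-\eta\langle p,p-b\rangle$ satisfy*

$$\lambda_\pm(a_\pm)\ge(1-6\eta/\delta)\,r_T^2, \tag{8}$$

$$\lambda_-(b_-)+\lambda_+(b_+)\ge-4r_T^2\qquad\text{for all }b_\pm\in K_\pm. \tag{9}$$

**Proof.** *Construction.* Stages $2j-1$ and $2j$ consist of the subproblems of sweep $j$ on $f$ and on $g$, respectively. In stages $2k+1$ and $2k+2$ we add one subproblem on $f$ and one on $g$, with $\varphi$ the indicator of $\{\hat x\}$. We play the opponent of the walker of Proposition 2. We maintain two finite sets $X_-,X_+$, initially empty, and a polyhedron $P$, initially $\mathbb{R}^m$.

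At stage $t$ the walker announces $p_t$. Let $\varsigma$ be the sign of $(-1)^t$. For each subproblem of this stage, form

$$Z=\{z\in P:\ |\langle Sp_t,z-p_t\rangle|\le r_t^2\ \text{ for }S=I,J\},$$

$$U=\{z\in Z:\ \|z-p_t\|\le r_t\},\qquad K=\operatorname{conv}(X_\varsigma\cup U),$$

and proceed as follows.

1. Give the algorithm an answer for the function $\theta_\varsigma[K]$. Let $a$ and $H$ be as in Lemma 3.
2. Since $U$ is convex, there is $y\in U$ with $a\in\operatorname{conv}(X_\varsigma\cup\{y\})$. Add $y$ to $X_\varsigma$, and name the four vectors $\pm S(y-p_t)/r_t$, $S\in\{I,J\}$.
3. The set $Z\setminus H$ is convex. It misses the ball of center $p_t$ and radius $r_t$, because $U\subset H$. If it is nonempty, name a unit vector $n$ separating it from that ball, so that
$$\langle n,z-p_t\rangle\ge r_t\qquad\text{for all }z\in Z\setminus H. \tag{10}$$
4. Replace $P$ by $P\cap H$.

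At most $5N$ vectors are named in each stage.

*The set $U$ is never empty.* Suppose that $p_s$ has just been announced, and consider the halfspaces created so far in chronological order. Let $H$ be one of them, and assume that $p_s$ belongs to all the earlier ones. By (5), $p_s$ belongs to the set $Z$ used when $H$ was created. By (4) and (10), it does not belong to $Z\setminus H$. Hence $p_s\in H$.

By induction, $p_s\in P$ at the start of stage $s$. Then $p_s\in U\subset H$ for each subproblem of that stage, so $p_s$ stays in $P$ throughout the stage.

*All answers are valid.* Put $p=p_T$ and $K_\pm=\operatorname{conv}(X_\pm\cup\{p\})$, using the final sets $X_\pm$. Consider a subproblem with sign $\varsigma$ and data $a,H$. We have $a\in K_\varsigma$ by step 2. The points added to $X_\varsigma$ up to and including this subproblem lie in its set $K\subset H$. The points added later, and $p$, lie in later versions of $P$, hence in $H$.

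Thus $a\in K_\varsigma\subset H$, and Lemma 3 shows that the answer is valid for $\theta_\varsigma[K_\varsigma]$. Let $a_\pm\in\operatorname{conv}X_\pm$ be the points $a$ of the two added subproblems. Lemma 3 and (3) give (7).

*Separation.* Let $y$ be added to $X_\varsigma$ at stage $t$. For $S\in\{I,J\}$,

$$\langle Sp,y\rangle-\langle Sp_t,p_t\rangle=\langle Sp_t,y-p_t\rangle+\langle Sp_t,p-p_t\rangle+\langle S(y-p_t),p-p_t\rangle .$$

Each term on the right has absolute value at most $r_t^2$, by $y\in Z$, by (5) and by (4), respectively. Using (3) and (6), we obtain

$$(-1)^t\langle Jp,y\rangle\ge r_t^2,\qquad \langle p,p-y\rangle\le\|p\|^2-\|p_t\|^2+3r_t^2\le\frac{6r_t^2}{\delta}.$$

Therefore $\lambda_\pm\ge(1-6\eta/\delta)r_T^2\ge0$ on $\operatorname{conv}X_\pm$, which proves (8). Since $T$ is even, $\lambda_\pm(p)=\pm4r_T^2$, and (9) follows. ◀

### 4.2 The Lipschitz case

▶ **Theorem 5.** *Let $m\ge7000\Lambda$. For every $k\ge1$, the error of any $(k,N)$-algorithm on $\mathcal L$ is at least*

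$$\frac1{20}\,\Psi_\alpha(k),\qquad\text{where }\alpha=\frac{14000\,\Lambda}{m}.$$

*This already holds when $h=0$ and $f,g$ are the distance functions to two intersecting polytopes.*

**Proof.** Take $\delta=1400\Lambda/m$, which satisfies H1, and choose $r_0$ so that $8\sum_{t=0}^Tr_t^2=1$. Apply Proposition 4 with $\theta_\pm(x,a)=\|x-a\|$ and $\eta=0$. Then $\|p\|\le1$ and $F(p)=0=\min F$, so the problem belongs to $\mathcal L$. By (7) and (8),

$$F(\hat x)\ge\|a_+-a_-\|\ge\langle Jp,a_+-a_-\rangle\ge2r_T^2 .$$

Finally, since $T+1\le5k$,

$$2r_T^2=\frac{1}{4\sum_{j=0}^Te^{2\delta j}}=\frac{e^{2\delta}-1}{4(e^{2\delta(T+1)}-1)}\ge\frac{\delta}{2(e^{10\delta k}-1)}=\frac1{20}\Psi_{10\delta}(k).\qquad◀$$

### 4.3 The smooth strongly convex case

The same construction works after a small linear deformation of the two sets.

▶ **Theorem 6.** *Let $m\ge7000\Lambda$ and $\kappa\ge15000$. For every $k\ge1$, the error of any $(k,N)$-algorithm on $\mathcal S_\kappa$ is at least*

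$$\frac17\exp\Big(-k\max\Big\{\frac{192}{\sqrt{\kappa-1}},\ \frac{11200\,\Lambda}{m}\Big\}\Big).$$

**Proof.** Put

$$\mu=\frac1{\sqrt{\kappa-1}},\quad \delta=\max\Big\{24\mu,\frac{1400\Lambda}{m}\Big\},\quad \eta=\frac{\mu(2+\mu^2)}{1+2\mu^2},\quad c=\frac{1+2\mu^2}{\mu},\quad r_0^2=\frac1{7c}.$$

Then H1 holds, and $\eta\le2\mu\le\delta/12$. With $B_\pm=\mu I\pm J$ and $A_\pm=I+\mu B_\pm$, apply Proposition 4 to

$$\theta_\pm(x,a)=\frac12\|x\|^2+\frac1{2\mu^2}\|x-A_\pm a\|^2 .$$

The resulting functions are $\frac12\|x\|^2+\frac1{2\mu^2}\operatorname{dist}(x,A_\pm K_\pm)^2$. They are 1-strongly convex, and their gradients are Lipschitz with constant $1+\mu^{-2}=\kappa$.

Let $\Phi(x,b_-,b_+)=\theta_-(x,b_-)+\theta_+(x,b_+)$. Since $J^2=I$, its partial gradients at $(p,p,p)$ are

$$\nabla_x\Phi=2p-\mu^{-1}(B_-+B_+)p=0,\qquad \nabla_{b_\pm}\Phi=\mu^{-1}A_\pm B_\pm p=c\,(\pm J+\eta I)p .$$

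The function $\Phi-\|x\|^2$ is convex, and $\Phi(p,p,p)\ge F(p)\ge\min F$. Hence, for all $x,b_-,b_+$,

$$\Phi(x,b_-,b_+)\ge\min F+\|x-p\|^2+c\,\big(\lambda_-(b_-)+\lambda_+(b_+)\big). \tag{11}$$

Apply (11) to the minimizer $x^*$ of $F$ and to points $b_\pm\in K_\pm$ with $\Phi(x^*,b_-,b_+)=\min F$. By (9), $\|x^*-p\|^2\le4cr_T^2\le4/7$. By (6) and (7),

$$\|p\|^2\le\frac{5r_0^2}{24\mu}\le\frac{cr_0^2}4=\frac1{28}.$$

Thus $\|x^*\|\le5/(2\sqrt7)<1$, and the problem belongs to $\mathcal S_\kappa$.

Now apply (11) to $(\hat x,a_-,a_+)$. From (7), (8) and $T\le4k$,

$$F(\hat x)-\min F\ge c\,r_T^2=\tfrac17e^{-2\delta T}\ge\tfrac17e^{-8\delta k}.\qquad◀$$

## 5 An optimal splitting algorithm in the Jacobi version

To match Theorem 5 we keep the parallel proximal steps (44)–(46) of [16], with $A=I$, $B=-I$, $M=\frac12I$ and $R_1=R_2=0$ in the notation of that paper. The inertial and relaxation updates are replaced by a barycenter. We write $\gamma_\tau$ for the centered Gaussian measure on $\mathbb{R}^{2m}$ with covariance $\tau^2I$.

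▶ **Centered Jacobi Splitting (CJS).**

Initialization: Given $k\ge1$, set $\Omega_0=\mathbb{R}^{2m}$ and

$$\sigma^2=\frac1{m(e^{k/(5m)}-1)},\qquad\tau^2=\sigma^2+\frac1m .$$

**For** $j=1,\dots,k$ **do**

- Let $w^j=(x^j,y^j)$ be the barycenter of $\gamma_\tau$ restricted to $\Omega_{j-1}$.
- Compute in parallel
$$a^j=(\partial f+I)^{-1}\big(x^j-y^j-\nabla h(x^j)\big),\qquad b^j=(\partial g+I)^{-1}(x^j+y^j).$$
- Put $q^j=(2x^j-a^j-b^j,\ b^j-a^j)$. If $q^j=0$, return $a^j$. Otherwise set
$$\Omega_j=\{w\in\Omega_{j-1}:\ \langle q^j,w-w^j\rangle\le0\}.$$

**end for**

Define $\ell_j(w)=\langle q^j,w^j-w\rangle-\frac14\|q^j\|^2$. Choose a probability vector $\pi$ minimizing $\max_{\|w\|^2\le2}\sum_j\pi_j\ell_j(w)$, and return $\hat x=\sum_j\pi_ja^j$.

This is a $(k,1)$-algorithm, with one gradient of $h$ per sweep. Its analysis uses two classical inequalities.

- *Grünbaum's inequality* [11, Lemma 5.12]. For a log-concave probability density, every closed halfspace containing the barycenter has probability at least $1/e$.
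- *Šidák's inequality* [18]. If $(Y_1,\dots,Y_k)$ is a centered Gaussian vector and $c_j>0$, then $\Pr(|Y_j|\le c_j\text{ for all }j)\ge\prod_j\Pr(|Y_j|\le c_j)$.

The first one, applied to both sides of each cut, gives

$$e^{-j}\le\gamma_\tau(\Omega_j)\le(1-1/e)^j. \tag{12}$$

In particular, the barycenters are well defined.

▶ **Theorem 7.** *For all $m,k\ge1$, the error of CJS on $\mathcal L$ is at most $20\,\Psi_{1/(5m)}(k)$.*

**Proof.** Let $w=(\xi,\zeta)\in\mathbb{R}^{2m}$, and omit the index $j$ for a moment. The two proximal steps, together with the convexity and smoothness of $h$, give

$$\begin{aligned}f(a)-f(\xi)&\le\langle x-y-\nabla h(x)-a,\ a-\xi\rangle,\\ g(b)-g(\xi)&\le\langle x+y-b,\ b-\xi\rangle,\\ h(a)-h(\xi)&\le\langle\nabla h(x),a-\xi\rangle+\tfrac12\|x-a\|^2 .\end{aligned}$$

The sum of the right-hand sides, increased by $\langle\zeta,a-b\rangle$, equals

$$\langle q,(x,y)-w\rangle-\tfrac12\|x-a\|^2-\|x-b\|^2 .$$

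Since $\|q\|^2=2\|x-a\|^2+2\|x-b\|^2$, it follows that

$$f(a^j)+h(a^j)+g(b^j)+\langle\zeta,a^j-b^j\rangle-F(\xi)\le\ell_j(w). \tag{13}$$

If $q^j=0$, then $a^j=b^j$, and (13) shows that $a^j$ is optimal. Assume that this never happens. By the minimax theorem,

$$\Delta:=\max_{\|w\|^2\le2}\sum_j\pi_j\ell_j(w)=\max_{\|w\|^2\le2}\min_j\ell_j(w).$$

Put $\hat b=\sum_j\pi_jb^j$. Take for $\xi$ a minimizer of $F$ in the unit ball, and for $\zeta$ a unit vector with $\langle\zeta,\hat x-\hat b\rangle=\|\hat x-\hat b\|$. Average (13) with the weights $\pi_j$. By convexity and the inequality $g(\hat x)\le g(\hat b)+\|\hat x-\hat b\|$, we get $F(\hat x)-\min F\le\Delta$.

As $4\sigma^2=20\Psi_{1/(5m)}(k)$, it remains to exclude $\Delta\ge4\sigma^2$. In that case, some $w$ with $\|w\|^2\le2$ satisfies

$$\langle q^j,w^j-w\rangle\ge4\sigma^2+\tfrac14\|q^j\|^2\ge2\sigma\|q^j\|\qquad\text{for all }j.$$

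Hence $w+Q\subset\Omega_k$, where

$$Q=\{z:\ |\langle q^j,z\rangle|\le2\sigma\|q^j\|\text{ for all }j\}.$$

Šidák's inequality gives $\gamma_\sigma(Q)\ge0.95^k$. Using first the symmetry of $Q$, and then comparing the two Gaussian densities,

$$\gamma_\tau(w+Q)\ge e^{-\|w\|^2/(2\tau^2)}\gamma_\tau(Q)\ge e^{-1/\tau^2}(\sigma/\tau)^{2m}\gamma_\sigma(Q).$$

The choice of $\sigma$ and $\tau$ gives $(\sigma/\tau)^{2m}=e^{-k/5}$ and $1/\tau^2=m(1-e^{-k/(5m)})\le k/5$. Therefore

$$\gamma_\tau(\Omega_k)\ge(0.95\,e^{-2/5})^k>0.636^k .$$

This contradicts (12), because $1-1/e<0.633$. ◀

## 6 Resulting complexity bounds

For a class $\mathcal C$, let $\mathcal K_N(\mathcal C,\varepsilon)$ be the least $k\ge1$ such that some $(k,N)$-algorithm has error at most $\varepsilon$ on $\mathcal C$. All the constants hidden below are absolute.

▶ **Corollary 8.** *Let $m\ge7000\Lambda$.*

a. *For $0<\varepsilon\le1$,*
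$$\frac{m}{14000\Lambda}\ln\Big(1+\frac{700\Lambda}{m\varepsilon}\Big)\le\mathcal K_N(\mathcal L,\varepsilon)\le\Big\lceil5m\ln\Big(1+\frac4{m\varepsilon}\Big)\Big\rceil .$$

b. *For $\kappa\ge15000$ and $0<\varepsilon\le1/\kappa$, the number $\mathcal K_N(\mathcal S_\kappa,\varepsilon)$ is*
$$\Omega\Big(\min\Big\{\frac m\Lambda,\sqrt\kappa\Big\}\ln\frac1\varepsilon\Big)\qquad\text{and}\qquad O\Big(\min\{m,\sqrt\kappa\}\ln\frac1\varepsilon\Big).$$

*In these ranges, the formulas (2) hold for $N=1$, and $\mathcal K_1/\mathcal K_N=O(1+\ln N)$ for both classes.*

**Proof.**

a. The inequality $\Psi_\alpha(k)\le\beta$ is equivalent to $k\ge\alpha^{-1}\ln(1+\alpha/\beta)$. Apply Theorems 5 and 7. The rounding does not affect the order, since $m\ln(1+1/(m\varepsilon))\ge\ln2$.

b. The lower bound follows from Theorem 6, since $\ln(1/(7\varepsilon))\ge\frac12\ln(1/\varepsilon)$. For the upper bound, one sweep provides the value and the gradient of $F$ at any chosen point. The accelerated gradient method then has error $O(\kappa e^{-k/\sqrt\kappa})$ [3, Theorem 3.18]. On the unit ball we have $0\le F-\min F\le4\kappa$, so the center of gravity method has error $O(\kappa(1-1/e)^{k/m})$ [3, Theorem 2.1]. We conclude with $\ln(\kappa/\varepsilon)\le2\ln(1/\varepsilon)$. ◀

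▶ **Remark 9.** Under the hypotheses of Corollary 8, suppose that $\varepsilon\ge\Lambda/m$ in case a, or that $\sqrt\kappa\le m/\Lambda$ in case b. The lower bounds are then $\Omega(1/\varepsilon)$ and $\Omega(\sqrt\kappa\ln(1/\varepsilon))$. These are the orders already known for splitting with a fixed scalar parameter [6, 8]. In these ranges, adaptive scaling, inertia, relaxation and $N$ processors together improve the worst case by at most a constant factor. In case b this remains true however small $\varepsilon$ is.

## 7 Conclusions

We have determined, up to absolute constants, the number of subproblems that a deterministic splitting algorithm needs on two standard classes of convex problems, in the ranges of Corollary 8. For Lipschitz functions the optimal error is of order $1/k$ during the first $m$ sweeps, and then decreases by a constant factor every $\Theta(m)$ sweeps. A Jacobi scheme with fixed scaling attains this behavior. Neither the Gauss–Seidel ordering nor any rule for updating the scaling matrices improves the order of its iteration count.

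The lower bounds do not cover randomized algorithms, since the hard problem depends on the subproblems posed. We have not optimized the constants, and we do not know whether the factor $1+\ln N$ can actually be gained. Finally, the barycenters in *CJS* are expensive. It remains to reach the same bound with an update as cheap as an inertial-relaxed step.

## Appendix

We prove Proposition 2. Put $d=\lfloor m/2\rfloor$. H1 implies $m\ge7000$ and $d\ge0.49m$, so that

$$\delta\ge640\Lambda/d,\qquad e^{2\delta}\le3/2. \tag{14}$$

Let $L=2^{\bar\nu}$ be the power of two with $d/32<L\le d/16$. Then $e^{-\delta L}\le1/8$. For an integer $j\ge1$, let $\nu(j)$ be the largest $\nu\le\bar\nu$ such that $2^\nu$ divides $j$, and set

$$j^+=j+2^{\nu(j)},\qquad j^*=j+(\nu(j)+1)L .$$

The walker will move orthogonally to $p_j$ until stage $j^*$. After that, the direction $p_j$ is controlled through $p_{j^+}$.

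▶ **Lemma 10.**

a. *For each $t$, at most $d/4$ integers $j$ satisfy $j<t\le j^*$, and at most one satisfies $j^*=t$.*

b. *For each $j$, we have $j^+\le j^*\le(j^+)^*$ and $2^{-\nu(j^+)}r_{j^+}^2\le\frac12\,2^{-\nu(j)}r_j^2$.*

**Proof.**

a. Those $j$ with $j<t\le j^*$ and $\nu(j)=\nu$ are multiples of $2^\nu$ among $(\nu+1)L$ consecutive integers. Their total number is at most $L\sum_{\nu\ge0}(\nu+1)2^{-\nu}=4L\le d/4$. Moreover, $j^*\equiv j\pmod L$ implies $\nu(j^*)=\nu(j)$, so $j^*$ determines $j$.

b. If $\nu(j)<\bar\nu$, then $\nu(j^+)\ge\nu(j)+1$. Otherwise $j^+=j+L$, $\nu(j^+)=\bar\nu$ and $r_{j^+}\le r_j/8$. In either case $j^+\le j+L$, and both claims follow. ◀

**Proof of Proposition 2.** *The potential.* The walker starts from a point $p_0$ with $Jp_0=p_0$ and $\|p_0\|=2r_0$. It keeps a list, initially empty, of vectors $n_i$ together with the stages $t_i$ at which they were added. At the end of stage $t$ it adds the vectors named by the opponent. If $t=j^*$ for some $j$, it also adds

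$$\pm S\frac{p_{j^+}-p_j}{\|p_{j^+}-p_j\|},\qquad S\in\{I,J\}. \tag{15}$$

The denominator is nonzero, since the norm of the walk will increase strictly. By Lemma 10, at most $5N+4$ vectors are added in each stage. Define

$$z_i(p)=r_{t_i}-\langle n_i,p-p_{t_i}\rangle,\qquad W_t(p)=\sum_i\exp\big(-2\Lambda z_i(p)/r_t\big),$$

where the sum runs over the current list. We show by induction that, at the end of stage $t$,

$$W_t(p_t)\le\frac d4e^{-\Lambda}\qquad\text{and}\qquad z_i(p_t)\ge\frac{r_t}4\quad\text{for all }i. \tag{16}$$

This is clear for $t=0$. Assume it for $t-1$. Replacing $r_{t-1}$ by $r_t$ multiplies each term of the potential by at most $\exp(-\Lambda(e^\delta-1)/2)$. By (14),

$$W_t(p_{t-1})\le\frac d4e^{-\Lambda}\,e^{-320\Lambda^2/d}. \tag{17}$$

*The move.* The walker goes from $p_{t-1}$ to $p_t$ by steps of a common length $\rho\le r_t/(4\Lambda)$, whose squared lengths add up to

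$$4(r_{t-1}^2+r_t^2)\le10r_t^2 .$$

Suppose that the current point $p$ satisfies $W_t(p)\le\frac d4e^{-\Lambda}$, and denote the terms of $W_t(p)$ by $\omega_i$. Call $i$ *critical* if $z_i(p)\le r_t/2$. A critical index has $\omega_i\ge e^{-\Lambda}$, so there are at most $d/4$ of them. Let $V$ be the space of vectors $v$ which satisfy $Jv=(-1)^tv$ and are orthogonal to

- $p$ and $\sum_i\omega_in_i$,
- $n_i$ for every critical $i$,
- $p_j$ for every $j\ge1$ with $j<t\le j^*$.

By Lemma 10, $\dim V\ge d/2-2\ge d/4$. Averaging over an orthonormal basis of $V$, we find a unit vector $v\in V$ with

$$\sum_i\omega_i\langle n_i,v\rangle^2\le\frac4dW_t(p).$$

The walker steps to $p+\rho v$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and the linear terms sum to zero,

$$W_t(p+\rho v)\le\Big(1+\frac{16\Lambda^2\rho^2}{d\,r_t^2}\Big)W_t(p).$$

The product of these factors over the stage is at most $e^{160\Lambda^2/d}$. By (17), the potential therefore stays below $\frac d4e^{-\Lambda}$, and all the steps can be made. At the final point $p_t$, it is at most

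$$\frac d4e^{-\Lambda}e^{-160/d}\le\Big(\frac d4-20\Big)e^{-\Lambda}.$$

The vectors added at the end of the stage have $z_i(p_t)=r_t$. They contribute at most $(5N+4)e^{-2\Lambda}\le4e^{-\Lambda}$, which proves the first part of (16).

A step does not change $z_i$ when $i$ is critical. Otherwise $z_i>r_t/2$, and the step changes it by at most $r_t/4$. This proves the second part of (16).

*Proof of (3) and (4).* Each step increases $\|p\|^2$ by $\rho^2$ and changes $\langle Jp,p\rangle$ by $(-1)^t\rho^2$. Summing gives (3). The positivity of $z_i(p_s)$ gives (4) for every vector of the list, including those in (15).

*Proof of (5).* Every step is an eigenvector of $J$, so a step orthogonal to $p_j$ is also orthogonal to $Jp_j$. Thus

$$\langle Sp_j,p_s-p_j\rangle=0\qquad\text{for }j\le s\le j^*,\ S\in\{I,J\}. \tag{18}$$

Fix $s$ and $S$. We prove by downward induction on $j\le s$ the stronger bound

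$$|\langle Sp_j,p_s-p_j\rangle|\le2^{-\nu(j)}r_j^2 . \tag{19}$$

By (18), we may assume $s>j^*$. Lemma 10 b allows us to apply (18) at stage $j^*$ to both $j$ and $j^+$, which gives

$$\langle Sp_j,p_s-p_j\rangle=\langle Sp_{j^+},p_s-p_{j^+}\rangle-\langle S(p_{j^+}-p_j),p_s-p_{j^*}\rangle .$$

Write $\nu=\nu(j)$. By the induction hypothesis and Lemma 10 b, the first term has absolute value at most $2^{-\nu-1}r_j^2$. For the second term, (18) and (3) give

$$\|p_{j^+}-p_j\|^2=\|p_{j^+}\|^2-\|p_j\|^2\le8\cdot2^\nu r_j^2 .$$

Applying (4) to the vectors (15), we bound its absolute value by

$$\sqrt{8\cdot2^\nu}\;r_j\,r_{j^*}\le\sqrt{8\cdot2^\nu}\;8^{-\nu-1}r_j^2\le2^{-\nu-1}r_j^2 .$$

This proves (19), and hence (5). ◀
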